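# When Timing Jitter Identifies What Actions Read and Change in Partially Observed World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a behavior policy sees more than the camera, a world model trained on its logs can mistake what the policy reads for what its actions change. We show that logged timing jitter can resolve this ambiguity without invertible frames, proxies, or rank conditions. We assume that each action is held for an independent, bounded random time that is logged but not shown to the policy, and that the policy has uniform overlap. The hidden continuous-time dynamics must satisfy a regularity condition, which covers bounded-rate jump processes and uniformly elliptic diffusions with bounded Lipschitz coefficients. The state space, the camera, and the policy's use of the hidden history are otherwise arbitrary. Throughout this class, the logs determine the law of the video under every frame-feedback controller if and only if the hold time has infinite support. An arbitrarily short interval suffices. For smooth diffusions with independent noises and smooth memoryless policies, the logs also determine the read label and direct-effect label of each variable that an encoder isolates, however many others stay hidden. For bounded-rate dynamics, finitely many actions, and uniform jitter, an explicit estimator reaches error $\varepsilon$ from polynomially many episodes in $1/\varepsilon$ at a fixed horizon. It tolerates a small unknown action delay. The degree of the polynomial must grow linearly with the jump rate.

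## 1 Introduction

World models are often trained on demonstrations by someone who knows more than the recording shows. An operator feels a cup slipping and pushes it, while the camera records only its position. In the log, pushes are followed by falls. Either the push makes the cup fall, or the operator pushes cups that are about to fall. In the terms of Anonymous (2027), the first explanation concerns the *effect set*, the variables that actions change. The second concerns the *read set*, the variables that the policy uses.

Predictive fit cannot decide between these explanations. They can produce exactly the same distribution of frames and actions while disagreeing about what a planner's push would do. A model that conditions on the logged push then treats its own actions as evidence about the hidden state (Ortega et al., 2021).

Existing guarantees (Appendix F) largely avoid the problem through conditions on the observations. Anonymous (2027) identifies both roles for certain variables, assuming that one frame determines the state. Zhang et al. (2026) identify controlled linear Gaussian dynamics, also from invertible observations. Proximal methods allow a hidden state, but need observations that satisfy rank or completeness conditions relative to it (Tennenholtz et al., 2020; Nair & Jiang, 2021; Shi et al., 2022; Bennett & Kallus, 2024). A frame that omits the slip, or a lossy pretrained encoding of it, need not meet any of these conditions. We therefore ask:

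*Can logs separate what a policy reads from what its actions change when the frames do not reveal the state?*

The answer comes from a feature that Anonymous (2027) places outside its scope, namely timing jitter. A policy reads the state at an instant, whereas an action needs time to change it. Small variations in how long actions are held determine what would happen if some were held for almost no time. Unwanted actions can then be discarded without disturbing the state, until the policy proposes the action we wish to test.

We assume a logged exogenous clock, overlap, and regular dynamics, and obtain three kinds of results.

- **Action responses.** The value of every frame-feedback controller is identified, for any camera and any history-dependent policy, when the clock has infinite support. Every finite clock admits a counterexample (Theorem 1).
- **Policy inputs.** For memoryless policies, a continuity condition gives the joint law of the policy's hidden action probabilities and the camera's output distribution (Theorem 2). In smooth diffusions this yields both role labels of any isolated variable (Theorem 3).
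- **Estimation.** For bounded-rate dynamics with finitely many actions and uniform jitter, sample complexity at a fixed horizon is polynomial in the inverse error and independent of the state space. The degree has the optimal order in the jump rate (Theorem 4).

## 2 Problem Formulation

**Interaction model.** The hidden state lies in a standard Borel space $\mathcal X$ and frames lie in a Polish space $\mathcal Y$. Actions lie in a compact metric space $\mathcal A$, which may be finite. Holding action $a$ for time $t$ moves the state by a Markov kernel $P_t^a$. These kernels are jointly measurable and satisfy $P^a_{t+s}=P^a_tP^a_s$. Starting from $X_0\sim\mu$, decision $k=0,1,\dots$ generates

$$
Y_k\sim O(\cdot\mid X_k),\qquad
A_k\sim\pi_k(\cdot\mid X_{0:k},Y_{0:k},A_{0:k-1}),\qquad
X_{k+1}\sim P^{A_k}_{\tau_k}(X_k,\cdot).
\tag{1}
$$

All of $\mathcal X,\mu,O,\pi,P$ are unknown. The camera $O$ may be noisy or lossy, and it may include a frozen encoder. The policy may read the entire hidden history. We call it *memoryless* if $\pi_k=\pi(\cdot\mid X_k)$.

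**Clock.** The hold times $\tau_k$ are i.i.d. and independent of the initial state and all other noise. Their support $\mathcal T$ is a compact subset of $(0,\infty)$. The policy does not receive them as inputs, although it may infer something about past hold times from the states. The *log* is $(Y_k,A_k,\tau_k)_{k\ge0}$. We write $\mathbb E_{\mathbf t}$ for expectation in (1) when the hold times are fixed to the entries of $\mathbf t$.

**Definition 1 (Controller values and identification).** A *controller* has a horizon $H\ge1$, hold times $t_0,\dots,t_{H-1}>0$, and measurable rules $u_h:\mathcal Y^{h+1}\to\mathcal A$. It replaces the policy by $A_h=u_h(Y_{0:h})$. Its *value* for a measurable score $R:\mathcal Y^{H+1}\to[-1,1]$ is $\theta=\mathbb E\,R(Y_{0:H})$. A quantity is *identified* if it agrees in any two models that satisfy the stated assumptions and have the same log law.

Values over all scores determine the law of the video under the controller. The times $t_h$ need not belong to $\mathcal T$.

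**Smooth models.** To discuss individual variables, we use the special case $\mathcal X=\mathbb R^n$, with $n$ unknown, and

$$
dX_i=b_i(X,a)\,dt+\sigma_i(X)\,dW_i,\qquad Y=g(X).
\tag{2}
$$

The Brownian motions are independent, $g$ is measurable, and $\mu$ has a positive density. Write $C_b^\infty$ for the bounded smooth functions whose derivatives are all bounded. The drift is bounded and Lipschitz in $(x,a)$, with $b_i(\cdot,a),\sigma_i\in C_b^\infty$ and $\inf\sigma_i>0$. The policy is memoryless. Its *propensities* $\varphi_f(x)=\int f(a)\,\pi(da\mid x)$ belong to $C_b^\infty$ for every Lipschitz $f$.

**Definition 2 (Read and effect sets).** In a smooth model,

$$
S_{\rm read}=\{i:\partial_i\varphi_f\not\equiv0\text{ for some }f\},\qquad
S_{\rm effect}=\{i:b_i(\cdot,a)\not\equiv b_i(\cdot,a')\text{ for some }a,a'\}.
$$

This effect set records direct effects. Responses that pass through other variables appear in the controller values.

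**Example (a slipping cup).** Let the state consist of position, velocity, and grip, and let the frame show position alone. The operator reads grip, and the push changes velocity. Position belongs to neither set. It may nevertheless predict the logged push, because it is correlated with grip.

## 3 Identifying Policy Inputs and Action Responses under Hidden State

### 3.1 What separates reading from changing

Consider first a memoryless policy with finitely many actions. Let $\Pi_a$ denote multiplication by $\pi(a\mid x)$. A logged action $a$ held for time $t$ contributes the operator $\Pi_aP^a_t$. A planner needs $P^a_t$, and the factor $\Pi_a$ is the confounding.

Only the second factor depends on $t$. If the dependence is analytic, a short interval of hold times determines it all the way down to $t=0$. There an action $b$ contributes $\Pi_b$ alone, and all actions other than $a$ together contribute $I-\Pi_a$. Waiting for the first proposal of $a$ gives

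$$
\sum_{j\ge0}(I-\Pi_a)^j\,\Pi_aP^a_t=P^a_t .
\tag{3}
$$

Every term is built from logged actions, so the camera is never inverted. Memory in the policy does no harm. Rejected proposals may alter its later choices, but they leave the physical state unchanged.

### 3.2 Assumptions and the rejection scan

For a signed kernel $M$, let $\|M\|=\sup_x|M(x,\cdot)|(\mathcal X)$. This is its operator norm on bounded functions.

**Assumption 1 (Overlap).** For each $r>0$ there is $\beta_r>0$ such that, after every history, the policy gives probability at least $\beta_r$ to every open ball of radius $r$ in $\mathcal A$.

**Assumption 2 (Regular dynamics).** There is a constant $C$ such that, for every $t>0$:

1. *Brief actions do little:* $\omega_t(s):=\sup_{a,b}\|P^b_sP^a_t-P^a_t\|\to0$ as $s\downarrow0$.
2. *Stretching an action does little:* $\|P^a_{t+s}-P^a_t\|\le Cs(1+1/t)$ for all $a$ and all $s>0$.
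3. *Nearby actions act alike:* $\varpi_t(r):=\sup_{\operatorname{dist}(a,b)<r}\|P^a_t-P^b_t\|\to0$ as $r\downarrow0$.

The third part is automatic for finite $\mathcal A$. The assumption holds for bounded-rate jump processes whose generators are norm-continuous in the action. It also holds for uniformly elliptic diffusions with bounded Lipschitz coefficients and controlled drift, including all smooth models (Appendix A.1). Constant noise covariance and dense coupling between variables are allowed.

**Rejection scan.** Fix a controller, a score, and a tolerance $r>0$. Scan a log while keeping a list of retained frames, initially $(Y_0)$. Suppose the list is $y_{0:h}$ at decision $k$. If $\operatorname{dist}(A_k,u_h(y_{0:h}))<r$, accept the decision and append $Y_{k+1}$. Otherwise reject it. Stop at the $H$th acceptance.

The resulting *pattern* $c$ is a binary word that has $H$ ones and ends in a one. Write $|c|$ for its length and define

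$$
G_c=\mathbf 1\{\text{the pattern is }c\}\;R(\text{retained frames}).
$$

Let $\mathbf t(c,s)$ place $t_0,\dots,t_{H-1}$ at the successive ones of $c$, and $s$ at each zero.

### 3.3 Identification of action responses

**Theorem 1 (The clocks that identify action responses).** *Consider the models of Section 2 that satisfy Assumptions 1 and 2.*

*(a) If $\mathcal T$ is infinite, every controller value is identified. Each term in the following formula is identified, and*

$$
\theta=\lim_{r\downarrow0}\ \limsup_{s\downarrow0}\ \sum_c\mathbb E_{\mathbf t(c,s)}[G_c].
\tag{4}
$$

*(b) If $\mathcal T$ is finite, there are two such models with the same log law but different controller values. They have two actions, three frame values, and the same memoryless policy. In one, the dynamics do not depend on the action. In the other, the action changes the law of the next frame.*

Appendices A and B prove part (a), and Appendix D proves part (b). No logged hold time needs to be short. For example, a clock uniform between 99 and 101 milliseconds meets the condition in (a). Some restriction on the dynamics is necessary, since without Assumption 2 no clock of Section 2 suffices (Appendix D.1).

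### 3.4 Identification of policy inputs and role labels

Variation in the action that frames do not explain could be private noise or a response to hidden state. Nearly instantaneous decisions distinguish the two, because they sample the policy repeatedly at almost the same state.

For a memoryless policy, let $Q(x)=O(\cdot\mid x)\otimes\pi(\cdot\mid x)$, and write $Qf(x)$ for the integral of $f$ against $Q(x)$. Call a bounded function $\Phi$ *slow* if

$$
\sup_{x,a}\int P^a_s(x,dz)\,|\Phi(z)-\Phi(x)|\to0\qquad(s\downarrow0).
$$

For bounded-rate jump processes, every bounded measurable function is slow. For the diffusions above, every bounded uniformly continuous function is slow.

**Assumption 3 (Read conditions).** The policy is memoryless, and $Qf$ is slow for every bounded Lipschitz $f$ on $\mathcal Y\times\mathcal A$.

**Theorem 2 (What the logs contain).** *Under Assumptions 1–3 with $\mathcal T$ infinite, the law of $(Q(X_0),\dots,Q(X_H))$ is identified under every fixed sequence of actions and hold times. If $\mathcal A$ is finite, these laws and the clock law conversely determine the log law.*

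In particular, the joint law of $Y_0$ and the hidden action distribution $\pi(\cdot\mid X_0)$ is identified. For any frozen encoder $e$, the logs therefore determine whether this distribution is a function of $e(Y_0)$, that is, whether the encoder retains everything the policy reads.

In a smooth model, a *feature* is a bounded measurable function $e$ of the frame such that $z=e\circ g\in C_b^\infty$. Put $\Gamma(z,z')=\sum_i\sigma_i^2\,\partial_iz\,\partial_iz'$, and define

$$
\operatorname{Read}(z;f)=\int\Gamma(z,\varphi_f)^2\,d\mu,\qquad
\operatorname{Effect}(z;a,a')=\int\big[(b(\cdot,a)-b(\cdot,a'))\cdot\nabla z\big]^2d\mu .
\tag{5}
$$

A feature has a positive read label if some read score is positive, and likewise for effect.

**Theorem 3 (Role labels with hidden variables).** *Consider smooth models that satisfy Assumption 1, with $\mathcal T$ infinite.*

*(a) Both scores in (5) are identified for every feature.*

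*(b) If $z=\psi(x_i)$ and $\psi'$ never vanishes, then its read label is positive exactly when $i\in S_{\rm read}$, and its effect label is positive exactly when $i\in S_{\rm effect}$.*

Part (b) places no condition on the other learned variables. They may mix $x_i$ with the rest of the state, or omit the policy's other inputs. The read guarantee of Anonymous (2027) requires that the learned variables jointly determine the state and that no other learned variable depend on $x_i$.

With constant noise, a suitable encoder can itself be selected from the logs. Suppose $\sigma_i\equiv1$ and the frame is a smooth embedding of $x_{1:m}$, for some $m\le n$. Consider encoders whose output $z(x_{1:m})\in\mathbb R^m$ is smooth with bounded derivatives of positive order. Give $z_j$ the labels of the feature $\tanh z_j$. Call the encoder *white* if $\Gamma(z_j,z_l)\equiv\mathbf 1\{j=l\}$.

**Corollary 1 (Selecting variables with common roles).** *In this setting, assume the conditions of Theorem 3. Suppose the functions $(x,f)\mapsto\partial_i\varphi_f(x)$, for $i\in S_{\rm read}\cap[m]$, are linearly independent. Suppose the same of $(x,a,a')\mapsto b_i(x,a)-b_i(x,a')$, for $i\in S_{\rm effect}\cap[m]$. Then whiteness is identified. In every white encoder with the fewest positive labels in total, each coordinate is an affine combination of state variables that all share its two labels.*

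Appendix C proves these three results.

## 4 Estimating Action Responses

### 4.1 Setting and estimator

Let $\mathcal A$ be finite, with every action proposed with probability at least $\beta$ after every history. Let $P^a_t=e^{tL_a}$ be a jump process with total jump rate at most $\Lambda$. Let the hold times be uniform on $[1-\delta,1+\delta]$, where $0<\delta<1$.

We also allow an unknown fixed delay $\ell\in[0,1-\delta)$. After each decision, the preceding action remains in force for time $\ell$. An arbitrary fixed action precedes the first decision. We assume a known bound

$$
(1-\beta)e^{2\Lambda\ell}\le q<1.
\tag{6}
$$

Without delay one can take $q=1-\beta$. The controller has unit hold times and is subject to the same delay. The scan accepts exact matches only.

Let $\Psi_j$ be the orthonormal Legendre polynomials for the clock law, and put $\Psi_\alpha(\mathbf t)=\prod_i\Psi_{\alpha_i}(t_i)$. Read a pattern $c$ as a vector of hold times, so that rejected decisions receive time zero. For a target error $\varepsilon\in(0,1)$, set

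$$
\eta=\frac{1-q}2,\qquad K=\Big\lceil\frac1\eta\log\frac{3}{\varepsilon\eta^{H}}\Big\rceil,\qquad d=\big\lceil(1+2e^2\Lambda)K\big\rceil .
$$

The estimator $\hat\theta$ averages the following quantity over $N$ independent episodes:

$$
\sum_{|c|\le K}G_c\,W_c(\tau),\qquad
W_c(\tau)=\sum_{|\alpha|\le d}\Psi_\alpha(c)\,\Psi_\alpha(\tau_0,\dots,\tau_{|c|-1}).
\tag{7}
$$

Here $|\alpha|$ is total degree. At most one pattern contributes in each episode. The estimator fits no model of the state or the policy, and it does not use $\ell$.

### 4.2 Sample complexity

**Theorem 4 (Polynomial estimation and its cost).** *Assume the setting of Section 4.1.*

*(a) With $N\ge(12/\delta)^{2d}$ episodes of $K$ transitions, $\mathbb E(\hat\theta-\theta)^2\le\varepsilon^2$. Hence, for a constant $C_q$ depending only on $q$, it suffices that*

$$
\log N\ \ge\ C_q\,(1+\Lambda)\,\log(12/\delta)\,\big(H+\log(1/\varepsilon)\big).
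$$

*(b) Let $\Lambda>0$, $\beta<1/2$, and $\gamma=\operatorname{arccosh}\frac1{1-2\beta}$. For every estimator based on $N$ episodes of any length, some model in this setting has*

$$
\mathbb E|\hat\theta-\theta|\ \ge\ \tfrac12(1-e^{-\Lambda})\,e^{-\gamma}\,(2N)^{-\gamma/((1-\delta)\Lambda)} .
$$

*This holds already for $H=1$, no delay, two actions, finitely many states, and a memoryless policy.*

Appendix E gives the proof. For fixed $\beta$ and $\delta$ and no delay, the best exponent of $1/\varepsilon$ in the sample complexity is therefore $\Theta(\Lambda)$ as $\Lambda\to\infty$. The parametric rate is unattainable when the hidden state moves quickly enough. Part (a) also shows that controller values remain identified under an unknown delay that satisfies (6).

## 5 Conclusion

Under overlap and regular dynamics, a logged exogenous clock with infinite support identifies what actions do to the video, even when the policy reads state that no frame shows. In smooth models it also identifies both roles of any isolated variable. The required randomization concerns only how long an action lasts, and the demonstrator keeps full control over which action is taken.

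Two questions remain open. One is whether identification survives long unknown delays. The other is how far the hold times may depend on the hidden state. Appendix G states the scope of the results.

## A Regular dynamics and continuation in the hold times

### A.1 Processes satisfying Assumption 2

**Jump processes.** If jump rates are at most $\Lambda$, then $\|L_a\|\le2\Lambda$ and $\|P^a_s-I\|\le2\Lambda s$. This gives parts 1 and 2, and shows that bounded measurable functions are slow. Duhamel's formula gives $\|P^a_t-P^b_t\|\le t\|L_a-L_b\|$. Part 3 follows when $a\mapsto L_a$ is norm-continuous.

**Diffusions.** Let $dX=b(X,a)dt+\sigma(X)dW$ on $\mathbb R^n$, with $b,\sigma$ bounded and Lipschitz and $\sigma\sigma^{\mathsf T}$ uniformly positive definite. We use the classical estimate for the transition density (Ladyženskaja et al., 1968, Chapter IV, §13):

$$
|\partial_t^j\partial_x^\alpha p^a_t(x,z)|\le C\,t^{-(n+2j+|\alpha|)/2}e^{-c|x-z|^2/t},\qquad 2j+|\alpha|\le2,\quad 0<t\le1 .
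$$

The constants depend only on the dimension and the coefficient bounds. Integrating in $z$ and using the semigroup property gives, for $|F|\le1$ and all $t>0$,

$$
|\partial_tP^a_tF|\le \frac{C}{\min(t,1)},\qquad|\nabla P^a_tF|\le \frac{C}{\sqrt{\min(t,1)}} .
$$

The first bound gives part 2. The expected displacement in time $s\le1$ is at most $C\sqrt s$, uniformly in the state and action. Together with the second bound, this gives part 1. It also shows that bounded uniformly continuous functions are slow. Finally,

$$
P^a_tF-P^{a'}_tF=\int_0^tP^{a'}_{t-v}\big[(b(\cdot,a)-b(\cdot,a'))\cdot\nabla P^a_vF\big]\,dv ,
$$

and the gradient bound is integrable at zero. This gives part 3.

### A.2 Continuation

**Lemma 1 (Continuation).** *Suppose part 2 of Assumption 2 holds and $\mathcal T$ is infinite. For every $K$, every bounded measurable $F(Y_{0:K},A_{0:K})$, and every $\mathbf t\in(0,\infty)^K$, the expectation $\mathbb E_{\mathbf t}F$ is identified.*

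*Proof.* Assume $|F|\le1$, and vary only the hold time of decision $k$. The policy and camera have no hold-time argument, so the expectation has the form

$$
f(t)=\int m(dh)\int P^{a(h)}_t(x(h),dz)\,G(h,z),\qquad|G|\le1 .
$$

Here $m$ is the law of the history through $A_k$, with last state $x(h)$ and last action $a(h)$. Neither $m$ nor $G$ depends on $t$.

By the semigroup property, the $j$th forward difference of $t\mapsto P^a_t$ with step $s$ is

$$
P^a_t(P^a_s-I)^j=\big(P^a_{t/j+s}-P^a_{t/j}\big)^j .
$$

Its norm is at most $[Cs(1+j/t)]^j$, and the same bound holds for the $j$th difference of $f$. The case $j=1$ is uniform in the other hold times, so $\mathbf t\mapsto\mathbb E_{\mathbf t}F$ is jointly continuous.

Divide by $s^j$ and let $s\downarrow0$. For $t_*>0$, the $j$th distributional derivative of $f$ is bounded on $(t_*,\infty)$ by

$$
[C(1+j/t_*)]^j\le[Ce(1+1/t_*)]^j\,j! .
$$

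Thus $f$ is smooth, and Taylor's theorem shows that it is real analytic on $(0,\infty)$.

Now take two models with the same log law. Because the clock is independent of the other noise, $\mathbb E_{\mathbf t}F$ is a version of $\mathbb E[F\mid\tau_{0:K-1}=\mathbf t]$. The two versions agree almost everywhere, and by continuity on all of $\mathcal T^K$. The infinite compact set $\mathcal T$ has an accumulation point in $(0,\infty)$. Applying the identity theorem one coordinate at a time extends the equality to $(0,\infty)^K$. □

## B Rejection recovers interventions

**Lemma 2 (Rejection error).** *Under Assumptions 1 and 2, for all $r,s>0$,*

$$
\Big|\sum_c\mathbb E_{\mathbf t(c,s)}[G_c]-\theta\Big|\le\sum_{h<H}\Big(\frac{\omega_{t_h}(s)}{\beta_r}+\varpi_{t_h}(r)\Big).
\tag{8}
$$

*Proof.* *An adaptive process.* Run (1) with the same policy and camera, but let the scan choose the hold times. A rejected action is held for $s$. An action accepted in stage $h$, meaning after $h$ earlier acceptances, is held for $t_h$.

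Each decision is accepted with conditional probability at least $\beta_r$. The scan therefore ends almost surely, and each stage has at most $1/\beta_r$ rejections in expectation. On the event that the pattern is $c$, the process uses exactly the kernels of (1) with hold times $\mathbf t(c,s)$. Hence the sum in (8) converges absolutely and equals the expected score of the retained frames in this process.

*The controller's value functions.* Set $V_H(y_{0:H},x)=R(y_{0:H})$. For $h<H$, define

$$
U_h(y_{0:h},z)=\int O(dy\mid z)\,V_{h+1}(y_{0:h},y,z),\qquad
V_h(y_{0:h},\cdot)=P^{u_h(y_{0:h})}_{t_h}U_h(y_{0:h},\cdot).
\tag{9}
$$

These functions are bounded by one, and $\theta=\mathbb EV_0(Y_0,X_0)$.

*Comparison.* In the adaptive process, let $Z_k=V_h(y_{0:h},X_k)$, where $y_{0:h}$ is the retained list at decision $k$. Freeze $Z_k$ when the scan ends. Condition on the full history through $A_k$, and write $a=u_h(y_{0:h})$.

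If $A_k$ is rejected, the conditional mean of $Z_{k+1}-Z_k$ is $(P^{A_k}_sP^a_{t_h}-P^a_{t_h})U_h(X_k)$. Its absolute value is at most $\omega_{t_h}(s)$. If $A_k$ is accepted, the conditional mean is $(P^{A_k}_{t_h}-P^a_{t_h})U_h(X_k)$. Its absolute value is at most $\varpi_{t_h}(r)$.

Sum these bounds over $k$. We have $\mathbb EZ_0=\theta$, and $Z_k$ converges boundedly to the score of the retained frames. This proves (8). □

**Proof of Theorem 1(a).** Each $G_c$ is a bounded function of finitely many frames and actions. Lemma 1 therefore identifies every term of the sum. Letting $s\downarrow0$ and then $r\downarrow0$ in (8) gives (4). □

## C Repeated readings and role labels

### C.1 Moments of the hidden frame and action distributions

**Lemma 3 (Repeated readings).** *Suppose Assumptions 1 and 2 hold, $\mathcal T$ is infinite, and the policy is memoryless. Let $\Phi_h=\prod_{i\le m_h}Qf_{h,i}$, where each $f_{h,i}$ is bounded and measurable and each $Qf_{h,i}$ is slow. Then, for all actions $a_h$ and times $t_h>0$, the following quantity is identified:*

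$$
\int\Phi_0\,P^{a_0}_{t_0}\Big(\Phi_1\cdots P^{a_{H-1}}_{t_{H-1}}\Phi_H\Big)\,d\mu .
\tag{10}
$$

*Proof.* Normalize so that $|f_{h,i}|\le1$. Modify the adaptive process of Lemma 2 so that stage $h=0,\dots,H$ starts with $m_h$ *probe* decisions. The $i$th probe is held for time $s$ and multiplies a running weight, initially one, by $f_{h,i}(Y_k,A_k)$. For $h<H$, the stage then rejects actions until one lies within $r$ of $a_h$, and holds that action for $t_h$.

Summing over the numbers of rejections and applying Lemma 1 shows that the expected final weight is identified. It remains to compare this expectation with (10).

Put $V_H=1$ and $V_h=P^{a_h}_{t_h}(\Phi_{h+1}V_{h+1})$. Just before frame $k$ is drawn in stage $h$, let

$$
Z_k=(\text{running weight})\cdot(\Phi V_h)(X_k),
$$

where $\Phi$ is the product of the $Qf_{h,i}$ over the probes still to come in that stage. Then $\mathbb EZ_0$ equals (10), and the terminal value of $Z_k$ is the final weight.

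Rejections and acceptances contribute the same errors as in Lemma 2. At a probe, write $\Phi=(Qf)\Phi'$. Given the past and $X_k=x$, the pair $(Y_k,A_k)$ has law $Q(x)$. The conditional mean of $Z_{k+1}-Z_k$ is therefore bounded in absolute value by

$$
\sup_b\|P^b_s(\Phi'V_h)-\Phi'V_h\|_\infty
\le\sup_{x,b}\int P^b_s(x,dz)|\Phi'(z)-\Phi'(x)|+\omega_{t_h}(s),
$$

where the last term is absent for $h=H$. Products of slow functions are slow, so this bound tends to zero with $s$. The number of probes is fixed. Letting $s\downarrow0$ and then $r\downarrow0$ proves the claim. □

**Proof of Theorem 2.** Choose countably many bounded Lipschitz functions $f_j$ that determine probability measures on $\mathcal Y\times\mathcal A$. Lemma 3 identifies all mixed moments of the bounded variables $Qf_j(X_h)$ under a fixed sequence of actions and hold times. These moments determine their joint law, and hence the law of $(Q(X_h))_{h\le H}$.

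For the converse, let $\mathcal A$ be finite. Given hold times $\mathbf t$, the probability of $\{Y_k\in B_k,\ A_k=a_k\text{ for all }k\le K\}$ is the expectation of $\prod_{k\le K}Q(X_k)(B_k\times\{a_k\})$ when the actions $a_{0:K-1}$ are imposed for those times. □

### C.2 Role labels

**Proof of Theorem 3.** Features and propensities have the form $Qf$. They are bounded and Lipschitz, hence slow, so Lemma 3 applies to their products.

Let $L_a=\frac12\sum_i\sigma_i^2\partial_i^2+b(\cdot,a)\cdot\nabla$. This operator preserves $C_b^\infty$. For $F\in C_b^\infty$, Dynkin's formula gives $P^a_tF\to F$ and $(P^a_tF-F)/t\to L_aF$ uniformly as $t\downarrow0$.

Differentiate (10) at zero in each time, starting with the last. This identifies $\int(\mathcal W1)\,d\mu$ for every product $\mathcal W$ of generators and multiplications by features or propensities. By linearity, it does so for every polynomial in these operators.

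Write a function also for its multiplication operator, and let $[\cdot,\cdot]$ denote the commutator. The product rule gives two identities between operators:

$$
[[L_a,z],z']=\Gamma(z,z'),\qquad[L_a-L_{a'},z]=(b(\cdot,a)-b(\cdot,a'))\cdot\nabla z .
\tag{11}
$$

Take $z'=\varphi_f$, square each operator, and integrate its value at $1$. This identifies both scores and proves (a).

If $z=\psi(x_i)$, the two functions being squared are

$$
\sigma_i^2\,\psi'(x_i)\,\partial_i\varphi_f
\qquad\text{and}\qquad
\psi'(x_i)\,\big(b_i(\cdot,a)-b_i(\cdot,a')\big).
$$

They are continuous and $\mu$ has a positive density. Each score thus vanishes exactly when its function vanishes identically. Since $\sigma_i$ and $\psi'$ never vanish, (b) follows. □

**Proof of Corollary 1.** Put $w_j=\tanh z_j$. Whiteness is equivalent to

$$
\int\big[\Gamma(w_j,w_l)-\mathbf 1\{j=l\}(1-w_j^2)^2\big]^2d\mu=0\qquad\text{for all }j,l .
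$$

These integrals are identified by (11).

A white encoder has an orthogonal Jacobian everywhere. It is a local isometry of $\mathbb R^m$, so $z=Ux_{1:m}+\text{const}$ for an orthogonal matrix $U$.

Let $S$ be either role set intersected with $[m]$. By linear independence, $z_j$ has the corresponding positive label exactly when row $j$ of $U$ is nonzero on $S$. Now $\sum_j\sum_{i\in S}U_{ji}^2=|S|$, and each row contributes at most one. Thus at least $|S|$ coordinates have this label. Equality holds only if every labeled row is supported in $S$, while unlabeled rows always vanish on $S$.

The encoder $U=I$ attains equality for both roles. Every minimizer of the total count must therefore do the same. □

## D Finite clocks are insufficient

We prove Theorem 1(b). The construction uses a hidden timer whose bias averages to zero over every possible hold interval except the first.

### D.1 Two models with the same logs

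Consider a timer that fires at a random time $\zeta$ and carries a bias $\chi_\zeta\in[-1,1]$ when it fires. Actions do not affect the timer. Put $\rho(t)=\mathbb E[\chi_\zeta\mathbf 1\{\zeta>t\}]$. Let $\Sigma$ be the set of nonempty finite sums of elements of $\mathcal T$, with repetition allowed. Suppose for now that

$$
\rho(0)>0,\qquad\rho(t)=0\quad(t\in\Sigma).
\tag{12}
$$

Add an independent hidden fair sign $w$, and take $\mathcal A=\{-1,1\}$. Before firing, the frame is $0$ and the policy chooses $w$ with probability $3/4$. At firing, the state moves to an absorbing state $\pm1$, which the frame shows. The policy is uniform afterwards.

The models differ only in the conditional mean of the absorbing sign. In the *read model* it is $w\chi_\zeta$. In the *change model* it is $a\chi_\zeta/2$, where $a$ is the action in force.

Fix the hold times, and let $T_0=0,T_1,\dots$ be the decision times. The interval in which the timer fires and the action sequence have the same joint law in both models. It remains to compare the expectation of the absorbing sign on the event $\{T_k<\zeta\le T_{k+1},\ A_{0:k}=a_{0:k}\}$. In the two models it equals $\rho(T_k)-\rho(T_{k+1})$ times, respectively,

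$$
\mathbb E\Big[w\prod_{j\le k}\pi(a_j\mid w)\Big]
\qquad\text{and}\qquad
\frac{a_k}2\,\mathbb E\Big[\prod_{j\le k}\pi(a_j\mid w)\Big].
$$

For $k\ge1$, the common factor vanishes by (12). For $k=0$, both displayed expressions equal $a_0/4$. The log laws therefore agree.

Imposing action $a$ for a time $t\in\mathcal T$ gives $\mathbb EY_1=0$ in the read model and $\mathbb EY_1=a\rho(0)/2$ in the change model. Assumption 1 holds with $\beta_r=1/4$.

If Assumption 2 is dropped, we can put the timer's age in the state, take $\zeta$ uniform on $(0,\min\mathcal T)$, and set $\chi\equiv1$. Then (12) holds for any clock. For finite $\mathcal T$, we now obtain (12) while keeping Assumption 2.

### D.2 A function with the required zeros

Let $p=|\mathcal T|+1$. The set $\Sigma$ has $O(T^{p-1})$ elements below $T$, so $\sum_{s\in\Sigma}s^{-p}<\infty$. Define the Blaschke product

$$
B(t)=\prod_{s\in\Sigma}\frac{s^p-t^p}{s^p+t^p}.
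$$

It is holomorphic near the closed sector $|\arg t|\le\pi/(2p)$, including the origin, and $|B|\le1$ on that sector. It is real on $[0,\infty)$, equals one at zero, and vanishes on $\Sigma$.

The function $F(t)=e^{-t}(B(t)-1)$ satisfies $|F(t)|\le C|t|e^{-\operatorname{Re}t}$ on the sector. Fix $\phi\in(\pi/2,\pi/2+\pi/(2p))$. In the Laplace transform $\hat F(z)=\int_0^\infty e^{-zt}F(t)\,dt$, rotate the ray of integration to $\arg t=\mp\pi/(2p)$ for $\pm\operatorname{Im}z\ge0$. This extends $\hat F$ holomorphically to a neighborhood of $|\arg z|\le\phi$, with

$$
|\hat F(z)|\le C\int_0^\infty u\,e^{-c(1+|z|)u}\,du\le C'(1+|z|)^{-2}.
$$

For an integer $m$, put $\kappa=m^{-2}$, $\xi=e^{2\pi\mathrm i/m}$, and $v=\kappa+1-\xi$. As $m\to\infty$, $\arg(-v)$ tends to $\pi/2$ from above. Fix $m$ so large that $\arg(-v)<\phi$.

Apply Laplace inversion on the imaginary axis, and move the contour to the rays through $-v$ and $-\bar v$. The connecting arcs vanish because $|e^{zt}|\le1$ on them and $\hat F(z)=O(|z|^{-2})$. By conjugate symmetry, for all $t\ge0$,

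$$
e^{-t}B(t)=e^{-t}+\operatorname{Re}\int_0^\infty e^{-\lambda vt}\,\nu(d\lambda),\qquad
\nu(d\lambda)=\frac{\mathrm iv}{\pi}\hat F(-\lambda v)\,d\lambda .
\tag{13}
$$

The decay of $\hat F$ also gives $\int(1+\lambda)^{1/2}|\nu|(d\lambda)<\infty$.

### D.3 A timer satisfying Assumption 2

The timer has a static speed $\lambda>0$ and a static profile $\chi:\mathbb Z_m\to\mathbb R$ with $\max|\chi|\le(1+\lambda)^{-1/2}$. A counter $j\in\mathbb Z_m$ starts at zero and advances at rate $\lambda$. The timer fires at rate $\kappa\lambda$, with bias $\chi(j)$.

The Poisson counter satisfies $\mathbb E\xi^{j_u}=e^{\lambda u(\xi-1)}$. For a complex constant $c$, the profile $\chi(j)=\operatorname{Re}(c\,\xi^j)$ therefore gives

$$
\rho(t)=\operatorname{Re}\int_t^\infty c\,\kappa\lambda\,e^{-\lambda vu}\,du=\operatorname{Re}\big(c\kappa v^{-1}e^{-\lambda vt}\big).
$$

Draw $\lambda$ with law proportional to $(1+\lambda)^{1/2}|\nu|(d\lambda)$. Take $|c|=(1+\lambda)^{-1/2}$, with $c/v$ having the phase of $\nu$ at $\lambda$. This gives a positive multiple of the integral term in (13). A constant positive profile at speed $1/\kappa$ gives a positive multiple of $e^{-t}$. A suitable mixture of the two makes $\rho$ a positive multiple of $e^{-t}B(t)$, which proves (12).

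For fixed static variables, the generator vanishes at absorbing states, and its other rows have norm at most $4\lambda$. The probability of not having fired by time $t$ is $e^{-\kappa\lambda t}$. Hence

$$
\|\partial_tP^a_t\|\le4\lambda e^{-\kappa\lambda t}\le\frac{4}{\kappa t},
$$

uniformly in the static variables. This gives part 2 of Assumption 2.

Actions affect only the absorbing sign, so

$$
\|P^b_s-P^a_s\|\le\sup_\lambda\ \min(1,\lambda s)\,(1+\lambda)^{-1/2}\le\sqrt s .
$$

Since $P^b_sP^a_t-P^a_t=(P^b_s-P^a_s)P^a_t+(P^a_{t+s}-P^a_t)$, we obtain $\omega_t(s)\le\sqrt s+4s/(\kappa t)$. This gives part 1, and part 3 is automatic. □

## E Estimation bounds

### E.1 Proof of Theorem 4(a)

*Kernels with delay.* Augment the state by the preceding action $a$. Commanding $b$ with hold time $t\ge\ell$ then has the kernel

$$
M^b_t\big((x,a),\cdot\big)=\big(e^{\ell L_a}e^{(t-\ell)L_b}\big)(x,\cdot)\otimes\delta_b ,
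$$

where $\delta_b$ is a point mass. The right side is entire in $t$, and we use it to define $M^b_t$ for all complex $t$. Direct calculation gives

$$
M^b_0M^{b'}_t=M^{b'}_t,\qquad\|M^b_0\|\le e^{2\Lambda\ell},\qquad\|\partial_t^jM^b_t\|\le(2\Lambda)^j\quad(t\ge\ell).
\tag{14}
$$

Let $F_c(\mathbf t)=\mathbb E_{\mathbf t}G_c$. This is an iterated integral of these kernels, so it extends to an entire function. At each rejected decision, the policy gives the rejected actions total mass at most $1-\beta\le q$. On the cube $[1-\delta,1+\delta]^{|c|}$ we therefore have

$$
|\partial^\alpha F_c|\le q^{|c|-H}(2\Lambda)^{|\alpha|},\qquad
\Pr\nolimits_{\mathbf t}(\text{pattern }c)\le q^{|c|-H}.
\tag{15}
$$

Also, $\sum_cq^{|c|-H}=(1-q)^{-H}\le\eta^{-H}$.

*Truncating the length.* Define $V_h$ as in (9), with $M_1$ in place of $P_{t_h}$. Run the scan using $M_1$ for acceptances and the signed kernel $M_0$ for rejections. An acceptance preserves the integral of the current value function by definition. A rejection preserves it by the first identity in (14).

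After $K$ decisions, $\theta$ is thus the sum of $\sum_{|c|\le K}F_c(c)$ and the contributions of unfinished words. By (6) and (14), an unfinished word with $i<H$ acceptances has total variation at most $q^{K-i}$. Since $|V_h|\le1$ and $q+\eta=1-\eta$,

$$
\Big|\theta-\sum_{|c|\le K}F_c(c)\Big|\le\sum_{i<H}\binom Kiq^{K-i}\le\eta^{-H}(q+\eta)^K\le\frac\varepsilon3 .
$$

*Truncating the degree.* For a smooth function $f$, Rodrigues' formula and $j$ integrations by parts give

$$
|\mathbb E[f(\tau)\Psi_j(\tau)]|\le\frac{\sqrt{2j+1}\,\delta^j}{(2j+1)!!}\ \sup_{[1-\delta,1+\delta]}|f^{(j)}| .
$$

The standard Legendre polynomial of degree $j$ has leading coefficient $(2j-1)!!/j!\le2^j$. Its roots lie symmetrically in $(-1,1)$. Pairing opposite roots gives

$$
|\Psi_j(t)|\le\sqrt{2j+1}\,\frac{(2j-1)!!}{j!}\,\delta^{-j}\qquad(t\in\{0,1\}).
\tag{16}
$$

The product of the two numerical factors is $1/j!$. Applying this in each coordinate and using (15), the Legendre coefficients $\hat F_c(\alpha)$ satisfy

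$$
|\hat F_c(\alpha)\,\Psi_\alpha(c)|\le q^{|c|-H}\,\frac{(2\Lambda)^{|\alpha|}}{\alpha!} .
$$

On any bounded set of complex hold times, the same bound holds with an additional factor $C^{|\alpha|}$. The Legendre series therefore defines an entire function. It agrees with $F_c$ on the cube, and hence everywhere.

By (7), $\mathbb E\hat\theta=\sum_{|c|\le K}\sum_{|\alpha|\le d}\hat F_c(\alpha)\Psi_\alpha(c)$. Using $\sum_{|\alpha|=j}1/\alpha!=|c|^j/j!$ and $d\ge\max(K,2e^2\Lambda K)$, we obtain

$$
\Big|\mathbb E\hat\theta-\sum_{|c|\le K}F_c(c)\Big|\le\eta^{-H}\sum_{j>d}\frac{(2\Lambda K)^j}{j!}\le\eta^{-H}e^{-d}\le\frac\varepsilon3 .
$$

*Variance.* By (16), $\Psi_\alpha(c)^2\le(12/\delta^2)^{|\alpha|}$. There are at most $2^{K+d}\le4^d$ indices of degree at most $d$. Orthonormality thus gives $\mathbb EW_c^2\le(48/\delta^2)^d$.

Distinct patterns are disjoint events. By (15), one episode's contribution has second moment at most $\eta^{-H}(48/\delta^2)^d$. The choice of $K$ gives $9\varepsilon^{-2}\eta^{-H}\le e^{2\eta K}\le e^d$, and $48e<144$. For $N\ge(12/\delta)^{2d}$, the standard deviation of $\hat\theta$ is therefore at most $\varepsilon/3$. Adding the three errors proves (a). □

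### E.2 Proof of Theorem 4(b)

Fix $D\ge1$. Let $p_0,\dots,p_D$ be the extremal points of the degree-$D$ Chebyshev polynomial rescaled to $[\beta,1-\beta]$. Let $w_i$ be their Lagrange weights for evaluation at zero, so that

$$
\sum_iw_if(p_i)=f(0)\qquad\text{for every polynomial }f\text{ of degree at most }D .
\tag{17}
$$

The signs of the $w_i$ alternate. Applying (17) to the Chebyshev polynomial gives $M:=\sum_i|w_i|=\cosh(\gamma D)\le e^{\gamma D}$.

Draw a hidden type $i$ with probability $|w_i|/M$, and take $\mathcal A=\{0,1\}$. A timer fires at rate $\Lambda$. Before firing, the frame is $0$ and the policy chooses action $1$ with probability $p_i$. At firing, the state becomes a visible absorbing sign, and the policy is uniform afterwards. In model $\pm$, the sign has mean $\pm a\operatorname{sign}(w_i)$, where $a$ is the action in force.

Let the controller impose action $1$, and take $R=Y_1$. Since $\sum_iw_i=1$, the two values are $\theta_\pm=\pm(1-e^{-\Lambda})/M$.

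Suppose the timer fires during hold $k\le D-1$, after actions $a_{0:k}$. The expectation of the absorbing sign on this event is proportional to

$$
a_k\sum_iw_i\prod_{j\le k}p_i^{a_j}(1-p_i)^{1-a_j}.
$$

This is zero if $a_k=0$. If $a_k=1$, it is zero by (17), because the product is a polynomial of degree at most $D$ that vanishes at zero.

The two log laws thus coincide on the event that the timer fires within the first $D$ holds. The total variation distance between the laws of $N$ episodes is at most $Ne^{-(1-\delta)\Lambda D}$. For $D=\lceil\log(2N)/((1-\delta)\Lambda)\rceil$, this is at most $1/2$.

The two laws then share mass at least $1/2$. Integrating $|\hat\theta-\theta_+|+|\hat\theta-\theta_-|\ge2\theta_+$ over that common mass gives $\max_\pm\mathbb E_\pm|\hat\theta-\theta_\pm|\ge\theta_+/2$. Substituting the bounds on $M$ and $D$ proves (b). □

## F Related Work

The distinction between read and effect sets comes from Anonymous (2027). That paper uses invertible frames, distributional variation, and a minimum-edge criterion, and it lists unknown delays and pretrained encoders as open directions. Zhang et al. (2026) identify controlled linear Gaussian models up to an orthogonal map. Wang et al. (2026) identify latent diffusion coordinates from shifts in the noise covariance. Our main concern is the confounding that arises when part of the state cannot be decoded at all. The label-counting criterion in Corollary 1 follows the mechanism-sparsity approach of Lachapelle et al. (2026).

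The closest results on the target of Theorem 1 concern confounded off-policy evaluation. Tennenholtz et al. (2020) extend the proxy argument of Miao et al. (2018) to sequential decisions. Nair & Jiang (2021) relax its rank conditions using longer histories and futures. Shi et al. (2022) and Bennett & Kallus (2024) work with bridge functions. Theorem 1 needs no rank, completeness, or bridge condition, and it permits policies with hidden memory. In exchange, it needs logged jitter and continuous-time regularity, which those results do not. Pennig et al. (2026) study instrument processes in continuous time. The hold time can also be viewed as an instrument, although it has no influence on the action chosen at its own decision.

Several ingredients are established. Timing separates selection from treatment effects in the duration models of Abbring & van den Berg (2003). Duffie & Glynn (2004) use random sampling times to estimate Markov processes. Analytic extrapolation from limited instrument variation appears in Arellano & Bonhomme (2017), and extrapolation from stretched control pulses appears in Temme et al. (2017). The scan is a form of rejection sampling (von Neumann, 1951), close to the replay method of Li et al. (2011). Lemma 1 adapts the classical argument for analytic semigroups (Pazy, 1983), and $\Gamma$ is the carré du champ up to normalization (Bakry et al., 2014). The lower bound uses Chebyshev moment matching, as in Wu & Yang (2019). To our knowledge, the new step is to continue the hold times of rejected actions to zero, so that rejection removes hidden confounding from a dynamical system.

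## G Scope of the results

All positive results require logged exogenous hold times, a policy that does not receive them, overlap, and time-homogeneous Markov dynamics. The identification theorems use the law of logs of arbitrary length and assume no delay. Assumption 2 generally fails for deterministic flows, and we have not verified it for mechanical models with noise only in the velocities.

Theorem 1 identifies responses of the video. It does not reconstruct the hidden state. Theorem 3(b) labels a variable once a feature isolates it. Corollary 1 separates visible variables by their roles, but may mix variables that have the same roles.

Theorem 4 covers bounded-rate dynamics, finitely many actions, uniform jitter, and delays satisfying (6). Its sample bound is exponential in the horizon and has large constants. The lower bound matches its exponent only in the dependence on the jump rate. We give no finite-sample rate for diffusions and report no experiments.
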